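\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dg}{\mathscr{D}}
\newcommand{\Ns}{\mathcal{N}^s}
\DeclareMathOperator{\rank}{rank}

\title{A one-step proof of lifted stationarity for the general inertial smoothing proximal gradient algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the general inertial smoothing proximal gradient (GIMSPG) algorithm, which Zhang and Yang (arXiv:2204.07303) designed for the capped-$\ell_1$ relaxation of matrix rank minimization. Their main theorem states that the iterates at which the smoothing parameter is reduced accumulate only at lifted stationary points. We derive this theorem from one identity and one inequality, each concerning a single iteration. The proof covers the whole parameter range. It needs no summation over iterations, no level boundedness and no subdifferential calculus for nonconvex functions. From the same two facts we also obtain the stationarity of all accumulation points and the finite identification of the rank.
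\end{abstract}

\section{Introduction}

Low-rank matrices are sought in many recovery problems, matrix completion being the standard example \cite{Recht}. A basic model is
\begin{equation}\label{rank}
\min_{X\in\R^{m\times n}}\ f(X)+\lambda\rank(X),
\end{equation}
where $m\ge n$, $\lambda>0$, and the loss $f:\R^{m\times n}\to[0,\infty)$ is convex but may be nonsmooth. Yu and Zhang \cite{YZ} replaced \eqref{rank} by the continuous problem
\begin{equation}\label{P}
\min_{X\in\R^{m\times n}}\ \mathcal F(X):=f(X)+\lambda\Phi(X),\qquad
\Phi(X)=\sum_{i=1}^n\min\{1,\sigma_i(X)/v\},
\end{equation}
with $v>0$. Here $\min\{1,t/v\}=t/v-\max\{\theta_1(t),\theta_2(t)\}$, where $\theta_1(t)=0$ and $\theta_2(t)=t/v-1$. Let $\mathcal D(t)\subseteq\{1,2\}$ be the set of indices attaining this maximum.

In \cite{BC}, Bian and Chen solved the vector version of \eqref{P} by a smoothing proximal gradient method. They reduce the smoothing parameter $\mu_k$ whenever an energy fails to drop by a multiple of $\mu_k^2$, and they prove stationarity along the set $\Ns$ of iterations where this reduction occurs. The method was carried over to matrices in \cite{YZ} and combined with extrapolation in \cite{ZYLZ}. In \cite{ZY}, Zhang and Yang used two extrapolated points $Y^k$ and $Z^k$, following Wu and Li \cite{WL}, and obtained the GIMSPG algorithm. Their main result \cite[Theorem~2]{ZY} says that every accumulation point of $\{X^k:k\in\Ns\}$ is a lifted stationary point of \eqref{P}.

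The proof in \cite{ZY}, the only one known to us, first analyses the whole sequence. It takes $\mu_k\to0$ from \cite{ZYLZ} and shows that the energy is monotone. It then proves that the energy and the objective values converge, that the iterates are bounded, and that the weighted squared steps are summable \cite[Lemmas~4 and~5, Corollaries~1 and~2]{ZY}. Finally it passes to the limit in the Clarke subdifferential of a nonconvex function of the singular values, which rests on the theory of Lewis and Sendov \cite{LS1,LS2}.

Our observation is that one iteration already contains what is needed. The decrease of the energy at iteration $k$ bounds the distances from $X^{k+1}$ to all three points $X^k$, $Y^k$ and $Z^k$ (Lemma~\ref{step}). To see this, we bound a linearization error in two elementary ways and average the bounds. Moreover, the explicit solution of the subproblem \emph{is} the lifted stationarity equation, up to errors controlled by these distances (Lemma~\ref{prox}). Compactness of the orthogonal group then gives the theorem. Both the analysis of the whole sequence and the Clarke calculus drop out.

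This also supplies a step that is not justified in \cite{ZY}. There, $\mu_k^{-1}\|X^{k+1}-X^k\|\to0$ is proved for $k\in\Ns$ and is then applied to the preceding step too \cite[(35)--(36)]{ZY}, although $k-1$ need not belong to $\Ns$.

Section~2 collects the definition and the two classical inequalities that we use. Section~3 recalls the algorithm, proves the main theorem and gives two complements. Section~4 concludes. The Appendix treats rank identification, on which the main theorem does not depend.

\medskip\noindent\textbf{Notations.}
We write $\langle X,Y\rangle=\mathrm{tr}(X^TY)$, and $\|\cdot\|$ is the Frobenius or Euclidean norm. The vector $\sigma(X)$ lists the singular values $\sigma_1(X)\ge\dots\ge\sigma_n(X)$. For $x\in\R^n$, $\Dg(x)$ is the $m\times n$ matrix with diagonal $x$ and zeros elsewhere. The set $\mathcal M(X)$ consists of the pairs $(U,V)$ of orthogonal matrices with $X=U\Dg(\sigma(X))V^T$. The vector $\mathbf 1_r\in\R^n$ has $r$ ones followed by zeros, and $t_+=\max\{t,0\}$. The symbol $\partial$ always denotes the subdifferential of a convex function.

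\section{Preliminaries}

\begin{definition}[Lifted stationary point \cite{YZ}]\label{lifted}
A matrix $X$ is a lifted stationary point of \eqref{P} if there are $d_i\in\mathcal D(\sigma_i(X))$ for $i=1,\dots,n$, $(U,V)\in\mathcal M(X)$, $G\in\partial f(X)$ and $\xi\in\partial\|\cdot\|_1(\sigma(X))$ such that
\begin{equation}\label{stat}
\lambda\Dg\big(\theta'_{d_1}(\sigma_1(X)),\dots,\theta'_{d_n}(\sigma_n(X))\big)=U^TGV+\frac{\lambda}{v}\Dg(\xi).
\end{equation}
\end{definition}

This is the definition quoted in \cite{ZY}, where $U^TGV$ is misprinted as $UGV^T$.

The first classical fact is von Neumann's trace theorem (see \cite{LS1}). It states that $\langle X,W\rangle\le\sigma(X)^T\sigma(W)$, with equality if and only if $\mathcal M(X)\cap\mathcal M(W)\ne\emptyset$. Equivalently,
\begin{equation}\label{vN}
\|X-W\|\ge\|\sigma(X)-\sigma(W)\|,
\end{equation}
with the same case of equality. In particular, each $\sigma_i$ is $1$-Lipschitz. The second is the descent inequality: if $\nabla g$ is $\ell$-Lipschitz, then
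\begin{equation}\label{desc}
g(X)\le g(Z)+\langle\nabla g(Z),X-Z\rangle+\frac{\ell}{2}\|X-Z\|^2 .
\end{equation}

\section{The GIMSPG algorithm and its convergence analysis}

Let $\tilde f$ be a smoothing function of $f$ in the sense of \cite[Definition~2]{ZY}. We use only the following part of that definition. For $\mu,\mu'\in(0,\bar\mu]$, the function $\tilde f(\cdot,\mu)$ is convex and differentiable with an $(L/\mu)$-Lipschitz gradient, and
\begin{equation}\label{smooth}
|\tilde f(X,\mu)-\tilde f(X,\mu')|\le\kappa|\mu-\mu'|,\qquad |\tilde f(X,\mu)-f(X)|\le\kappa\mu .
\end{equation}

Given an iterate $X^k$, let $r_k$ be the number of indices $i$ with $\sigma_i(X^k)\ge v$. Put $d^k_i=2$ for $i\le r_k$ and $d^k_i=1$ for $i>r_k$, and define
\[
\Phi^{d^k}(X):=\sum_{i=1}^n\Big(\frac{\sigma_i(X)}{v}-\theta_{d^k_i}(\sigma_i(X))\Big)=r_k+\frac1v\sum_{i>r_k}\sigma_i(X).
\]
Then $\Phi\le\Phi^{d^k}$, with equality at $X^k$. The energy introduced in \cite{ZY} is
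\[
H_k:=\tilde f(X^k,\mu_{k-1})+\kappa\mu_{k-1}+\lambda\Phi(X^k)+\frac{\alpha_kh_k}{2\mu_k}\|X^k-X^{k-1}\|^2 .
\]

\begin{assumption}[Parameter constraints]\label{par}
The sequences $\{\alpha_k\}\subset[0,1]$ and $\{h_k\}\subset(0,\infty)$ are nonincreasing, $\beta_k\in[0,1]$, and there is $\varepsilon\in(0,1)$ such that, for all $k$,
\begin{equation}\label{cons}
\beta_kL\le\alpha_kh_k,\qquad
(1-\beta_k)L\le h_k\Big(1-\alpha_k-(\alpha_k+\varepsilon)\frac{\mu_k}{\mu_{k+1}}\Big).
\end{equation}
\end{assumption}

This is \cite[Assumption~4]{ZY} with the denominators cleared and without its additional upper bound on $\alpha_k$. It is in force from now on. Our $L$, $\eta$ and $p$ are called $\tilde L$, $\alpha$ and $\sigma$ in \cite{ZY}.

\begin{algo}[GIMSPG \cite{ZY}]\label{alg}
Take $X^{-1}=X^0$, $\mu_{-1}=\mu_0\in(0,\bar\mu]$, $\eta>0$ and $p\in(0,1)$. For $k=0,1,\dots$, do the following.

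\smallskip\noindent\textbf{Step 1.} Form $d^k$ and
\[
Y^k=X^k+\alpha_k(X^k-X^{k-1}),\qquad Z^k=X^k+\beta_k(X^k-X^{k-1}),\qquad G^k=\nabla\tilde f(Z^k,\mu_k).
\]
\textbf{Step 2.} Let $X^{k+1}$ be any minimizer of
\[
Q_k(X)=\langle G^k,X-Y^k\rangle+\frac{h_k}{2\mu_k}\|X-Y^k\|^2+\lambda\Phi^{d^k}(X).
\]
\textbf{Step 3.} If $H_k-H_{k+1}\ge\eta\mu_k^2$, then $\mu_{k+1}=\mu_k$. Otherwise $\mu_{k+1}=\mu_0(k+1)^{-p}$.
\end{algo}

Let $\Ns=\{k:\mu_{k+1}\ne\mu_k\}$. By induction $\mu_k\ge\mu_0(k+1)^{-p}$, so $\{\mu_k\}$ is nonincreasing. Adding the two inequalities in \eqref{cons}, and noting that the large bracket there is nonnegative, we get
\begin{equation}\label{basic}
L\le h_k\le h_0,\qquad \varepsilon\mu_k\le\mu_{k+1}\le\mu_k,\qquad \alpha_k\le\tfrac12 .
\end{equation}

\begin{remark}
Since $H_{k+1}$ involves $\mu_{k+1}$, Step~3 is implicit, as it is in \cite{ZY}. Our results hold for any sequences that satisfy it. One may, for instance, run the test with the trial value $\mu_{k+1}=\mu_k$. Lowering $\mu_{k+1}$ cannot decrease $H_{k+1}$, so a failed test remains failed.
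\end{remark}

We first write Step~2 in the shape of \eqref{stat}. The thresholding formula \eqref{thr} is known \cite{Oh,YZ}; we include its short proof, which applies to every minimizer.

\begin{lemma}\label{prox}
For every $k$ there are $(U_k,V_k)\in\mathcal M(X^{k+1})$ and $\xi^k\in[0,1]^n$, with $\xi^k_i=1$ whenever $\sigma_i(X^{k+1})>0$, such that
\begin{equation}\label{id}
G^k+\frac{\lambda}{v}\,U_k\Dg(\xi^k-\mathbf 1_{r_k})V_k^T=\frac{h_k}{\mu_k}(Y^k-X^{k+1}).
\end{equation}
\end{lemma}

\begin{proof}
Put $W=Y^k-\frac{\mu_k}{h_k}G^k$, $w=\sigma(W)$ and $\tau=\frac{\lambda\mu_k}{vh_k}$. Completing the square shows that $X^{k+1}$ minimizes $\frac12\|X-W\|^2+\tau\sum_{i>r_k}\sigma_i(X)$. By \eqref{vN}, this function is at least $q(\sigma(X))$, where $q(x)=\frac12\|x-w\|^2+\tau\sum_{i>r_k}x_i$. The unique minimizer of $q$ on $\R^n_+$ is
\begin{equation}\label{thr}
x_i=w_i\quad(i\le r_k),\qquad x_i=(w_i-\tau)_+\quad(i>r_k).
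\end{equation}
Its entries are nonincreasing, so the lower bound $q(x)$ is attained at $U\Dg(x)V^T$ for $(U,V)\in\mathcal M(W)$. Hence $\sigma(X^{k+1})=x$, and equality holds in \eqref{vN} for $X^{k+1}$ and $W$. Choose $(U_k,V_k)\in\mathcal M(X^{k+1})\cap\mathcal M(W)$. Set $\xi^k_i=1$ for $i\le r_k$ and $\xi^k_i=\min\{1,w_i/\tau\}$ for $i>r_k$. Then $W-X^{k+1}=\tau U_k\Dg(\xi^k-\mathbf 1_{r_k})V_k^T$, which is \eqref{id}.
\end{proof}

The next lemma is the key estimate. Define
\[
e_k:=\mu_k^{-1}\max\big\{\|X^{k+1}-X^k\|,\ \|X^{k+1}-Y^k\|,\ \|X^{k+1}-Z^k\|\big\}.
\]

\begin{lemma}\label{step}
For every $k$, we have $H_k-H_{k+1}\ge\dfrac{\varepsilon L}{16}\,\mu_ke_k^2$.
\end{lemma}

\begin{proof}
Drop the index $k$ from $\alpha_k,\beta_k,h_k,\mu_k$. Let $g=\tilde f(\cdot,\mu)$, $A=X^k-X^{k-1}$, $B=X^{k+1}-X^k$, and
\[
S=\alpha h\|B-A\|^2+(1-\beta)L\|B\|^2,\qquad
R=2\mu\big(g(X^{k+1})-g(X^k)-\langle G^k,B\rangle\big).
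\]
Note that $X^{k+1}-Y^k=B-\alpha A$ and $X^{k+1}-Z^k=B-\beta A$. For $t\in[0,1]$, convexity gives $\|B-tA\|^2\le t\|B-A\|^2+(1-t)\|B\|^2$. Since $\beta L\le\alpha h$ and $L\le h$, it follows that
\begin{equation}\label{S}
L\|B-\beta A\|^2\le S,\qquad L\mu^2e_k^2\le S+L\|B\|^2 .
\end{equation}
From $Q_k(X^{k+1})\le Q_k(X^k)$, $\Phi\le\Phi^{d^k}$ and $\Phi(X^k)=\Phi^{d^k}(X^k)$ we get
\[
2\mu\lambda\big(\Phi(X^k)-\Phi(X^{k+1})\big)\ge2\mu\langle G^k,B\rangle+h\|B\|^2-2\alpha h\langle A,B\rangle .
\]
Also $\tilde f(X^k,\mu_{k-1})+\kappa\mu_{k-1}\ge g(X^k)+\kappa\mu$ by \eqref{smooth}, and $\alpha_{k+1}h_{k+1}\le\alpha h$. Inserting these three inequalities into the definition of the energy and then using \eqref{cons}, we obtain
\begin{equation}\label{energy}
2\mu(H_k-H_{k+1})\ge\alpha h\|B-A\|^2+h\Big(1-\alpha-\frac{\alpha\mu}{\mu_{k+1}}\Big)\|B\|^2-R
\ \ge\ S+\varepsilon L\|B\|^2-R .
\end{equation}

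We bound $R$ twice. First, \eqref{desc} at $Z^k$ and $g(X^k)\ge g(Z^k)+\langle G^k,X^k-Z^k\rangle$ give
\[
R\le L\|B-\beta A\|^2\le S .
\]
Second, $g(X^{k+1})-g(X^k)\le\langle\nabla g(X^{k+1}),B\rangle$ gives
\[
R\le2\mu\langle\nabla g(X^{k+1})-G^k,B\rangle\le2L\|B-\beta A\|\,\|B\|\le\tfrac12S+2L\|B\|^2 .
\]
Averaging with weights $1-\frac\varepsilon4$ and $\frac\varepsilon4$ yields $R\le(1-\frac\varepsilon8)S+\frac\varepsilon2L\|B\|^2$. So the right side of \eqref{energy} is at least $\frac\varepsilon8(S+L\|B\|^2)$, and \eqref{S} finishes the proof.
\end{proof}

We can now prove the main result of \cite{ZY}.

\begin{theorem}\label{main}
Let Assumption~\ref{par} hold. Then every accumulation point $\bar X$ of $\{X^k:k\in\Ns\}$ is a lifted stationary point of \eqref{P}.
\end{theorem}

\begin{proof}
For $k\in\Ns$ the test in Step~3 fails. Lemma~\ref{step} and \eqref{basic} then give
\begin{equation}\label{rate}
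e_k^2\le\frac{16\eta}{\varepsilon L}\,\mu_k,\qquad \mu_k\le\frac{\mu_{k+1}}{\varepsilon}=\frac{\mu_0}{\varepsilon(k+1)^p}\qquad(k\in\Ns).
\end{equation}
Hence there is a subsequence along which
\begin{equation}\label{sub}
X^k\to\bar X,\qquad e_k\to0,\qquad \mu_k\to0 .
\end{equation}
Along it, $X^{k+1}\to\bar X$ and $Z^k\to\bar X$, and the right side of \eqref{id} has norm at most $h_0e_k\to0$. By convexity of $\tilde f(\cdot,\mu_k)$ and \eqref{smooth},
\begin{equation}\label{subgr}
f(X)\ge f(Z^k)+\langle G^k,X-Z^k\rangle-2\kappa\mu_k\qquad\text{for all }X .
\end{equation}
The finite convex function $f$ is continuous. Letting $X$ range over the unit ball around $Z^k$ therefore shows that $G^k$ is bounded along the subsequence.

Pass to a further subsequence on which $(r_k,d^k)=(r,d)$ is constant and $(G^k,U_k,V_k,\xi^k)\to(G,U,V,\xi)$. Then $G\in\partial f(\bar X)$ by \eqref{subgr}. Continuity of $\sigma$ gives $(U,V)\in\mathcal M(\bar X)$ and $d_i\in\mathcal D(\sigma_i(\bar X))$. It also gives $\xi_i=1$ whenever $\sigma_i(\bar X)>0$, so that $\xi\in[0,1]^n$ lies in $\partial\|\cdot\|_1(\sigma(\bar X))$. In the limit, \eqref{id} becomes
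\[
\frac\lambda v\Dg(\mathbf 1_r)=U^TGV+\frac\lambda v\Dg(\xi).
\]
This is \eqref{stat}, because $\theta_1'=0$ and $\theta_2'=1/v$.
\end{proof}

\begin{remark}
The use of a failed test in \eqref{rate} is due to Bian and Chen \cite{BC}. The comparison $Q_k(X^{k+1})\le Q_k(X^k)$ and the first bound on $R$ are those of \cite[Lemma~5]{ZY}. That bound alone cancels $S$ in \eqref{energy} and leaves control of $X^{k+1}-X^k$ only. The second bound preserves a fraction of $S$, even when $\beta_k=1$ and $\alpha_kh_k=L$, and this makes the argument local in $k$. Second differences such as $\|B-A\|^2$ appear in other inertial energy estimates, for example in \cite{WWB}.
\end{remark}

The proof of the main theorem is complete, and we turn to two complements. Since $H_k\ge\mathcal F(X^k)\ge0$, Lemma~\ref{step} gives
\begin{equation}\label{sum}
\sum_{k}\mu_ke_k^2<\infty\qquad\text{and}\qquad\mathcal F(X^k)\le H_0 .
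\end{equation}
The set $\Ns$ is infinite. Otherwise $\mu_k$ would eventually be a positive constant, the test would pass for all large $k$, and $H_k$ would tend to $-\infty$. Consequently $\mu_k\to0$. If $\mathcal F$ is level bounded, as assumed in \cite{ZY}, then \eqref{sum} also shows that the accumulation points in Theorem~\ref{main} exist.

A familiar argument for nonsummable step sizes (compare \cite{BT}) removes the restriction to $\Ns$.

\begin{corollary}\label{all}
Under Assumption~\ref{par}, every accumulation point $\bar X$ of the whole sequence $\{X^k\}$ is a lifted stationary point of \eqref{P}.
\end{corollary}

\begin{proof}
It suffices to find a subsequence satisfying \eqref{sub}. If there is none, then for some $\delta>0$ we have $e_k\ge\delta$ for all large $k$ in $I=\{k:\|X^k-\bar X\|\le\delta\}$. By \eqref{sum}, both $\sum_{k\in I}\mu_k$ and $\sum_{k\in I}\mu_ke_k$ are finite. Choose $l$ with $\|X^l-\bar X\|<\delta/2$ and $\sum_{k\in I,\,k\ge l}\mu_ke_k<\delta/2$. Since $\|X^{k+1}-X^k\|\le\mu_ke_k$, induction shows that every $k\ge l$ lies in $I$. Thus $\sum_k\mu_k<\infty$, contradicting $\mu_k\ge\mu_0(k+1)^{-p}$.
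\end{proof}

The second complement contains the identification result \cite[Theorem~1]{ZY}. Its additional hypotheses are Assumptions~1 and~2 of \cite{ZY}. The proof is in the Appendix.

\begin{theorem}\label{ident}
Let Assumption~\ref{par} hold, let $f$ be $L_f$-Lipschitz, and let $v<\lambda/L_f$. Then there is $r$ such that $\rank(X^k)=r_k=r$ for all large $k$. In particular, $d^k$ is eventually constant. Moreover, every accumulation point $\bar X$ satisfies $\sigma_i(\bar X)\ge v$ for $i\le r$, and $\sigma_i(\bar X)=\sigma_i(X^k)=0$ for $i>r$ and all large $k$.
\end{theorem}

\section{Conclusions}

Lifted stationarity for the GIMSPG algorithm can be read off from single iterations. Whenever the smoothing parameter is reduced, \eqref{rate} shows that the right side of \eqref{id} is $O(k^{-p/2})$, with a constant independent of $X^0$. A compactness argument does the rest. Level boundedness serves only to ensure that accumulation points exist. Lipschitz continuity of $f$ and the bound on $v$ are needed only for rank identification.

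\appendix
\section{Appendix: proof of Theorem~\ref{ident}}

We use the alternative that a small singular value is either set to zero or forces a step of order at least $\mu_k$. For vectors, this idea appears in \cite{BC,ZYLZ}. For matrices, extrapolation can raise the rank, so we also need a second-order estimate. Put $\sigma_{n+1}:=0$.

\begin{lemma}\label{lin}
Let $X$ and $X'$ have rank $r\ge1$, with $\sigma_r(X),\sigma_r(X')\ge c>0$. Let $A=X-X'$ and $Y=X+\alpha A$, where $0\le\alpha\le\frac12$. Then
\begin{enumerate}
\item[\rm(i)] $\sigma_{r+1}(Y)\le\|A\|^2/c$;
\item[\rm(ii)] if $\sigma_r(X)\le\sigma_r(X')$, then $\sigma_r(Y)\le\sigma_r(X)+\|A\|^2/c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $P$ be the orthogonal projection onto $(\ker X')^\perp$. For $x\in\ker X$ we have $X'Px=X'x=-Ax$. Hence $\|Px\|\le\|A\|\|x\|/c$, and
\[
Y(x+\alpha Px)=\alpha(Y-X')Px=\alpha(1+\alpha)APx .
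\]
Since $\|x+\alpha Px\|\ge\|x\|$, the bound $\|Yz\|\le\|A\|^2\|z\|/c$ holds on the subspace $\{x+\alpha Px:x\in\ker X\}$, which has dimension $n-r$. The min--max characterization of $\sigma_{r+1}$ gives (i).

(ii) Let $T$ be the $r$th rank-one term in a singular value decomposition of $X$. Then $\|T\|=\sigma_r(X)$ and $\sigma_r(X-T)=0$, so $\sigma_r(X+E)\le\|T+E\|$ for every $E$. Taking $E=-A$ gives $\|T\|\le\sigma_r(X')\le\|T-A\|$, hence $2\langle T,A\rangle\le\|A\|^2$. Taking $E=\alpha A$ now gives
\[
\sigma_r(Y)^2\le\|T\|^2+\alpha(1+\alpha)\|A\|^2\le\big(\|T\|+\|A\|^2/c\big)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ident}]
Taking $X=Z^k+tG^k$ in \eqref{subgr} and letting $t\to\infty$ gives $\|G^k\|\le L_f$. Put $\gamma=(\lambda/v-L_f)/h_0>0$. By \eqref{thr},
\begin{equation}\label{shrink}
\sigma_i(X^k)<v\quad\Longrightarrow\quad\sigma_i(X^{k+1})\le\big(\sigma_i(Y^k)-\gamma\mu_k\big)_+ .
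\end{equation}
Thus, if $\sigma_i(X^k)<v$, then $\sigma_i(X^{k+1})=0$ or $e_k\ge\gamma$. In either case,
\begin{equation}\label{climb}
\sigma_i(X^{k+1})\le\sigma_i(X^k)+\mu_ke_k^2/\gamma .
\end{equation}
Let $r=\limsup_k r_k$. By \eqref{rate} and \eqref{sum}, we can choose $K\in\Ns$ such that
\[
r_k\le r\ \ (k\ge K),\qquad e_K<\varepsilon\gamma,\qquad \sum_{k\ge K}\mu_ke_k^2<\varepsilon\gamma v/2 .
\]
Together with \eqref{basic}, the last condition gives
\begin{equation}\label{second}
\frac2v\|X^k-X^{k-1}\|^2\le\frac2v\mu_{k-1}^2e_{k-1}^2\le\varepsilon\gamma\mu_{k-1}\le\gamma\mu_k\qquad(k>K).
\end{equation}

Since $e_K<\gamma$, we have $\sigma_{r+1}(X^{K+1})=0$. Then $\sigma_{r+1}(Y^{K+1})\le\mu_Ke_K\le\gamma\mu_{K+1}$, so \eqref{shrink} gives $\sigma_{r+1}(X^{K+2})=0$. If $r=0$, these two iterates vanish, and by \eqref{shrink} so do all later ones. Assume from now on that $r\ge1$, so that $\sigma_r(X^k)\ge v$ infinitely often.

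If $\sigma_r(X^k)\le v/2$ for some $k\ge K$, then \eqref{climb} keeps $\sigma_r$ below $v$ forever, which is impossible. Hence $\sigma_r(X^k)>v/2$ for all $k\ge K$, and $X^{K+1}$ and $X^{K+2}$ have rank $r$. Suppose that $k\ge K+2$ and that $X^{k-1}$ and $X^k$ have rank $r$. Lemma~\ref{lin}(i) with $c=v/2$ and \eqref{second} give $\sigma_{r+1}(Y^k)\le\gamma\mu_k$, so $X^{k+1}$ has rank $r$ by \eqref{shrink}. By induction, $\rank(X^k)=r$ for all $k>K$.

Finally, suppose that $\sigma_r(X^k)<v$ and $\sigma_r(X^k)\le\sigma_r(X^{k-1})$ for some $k\ge K+2$. Lemma~\ref{lin}(ii), \eqref{second} and \eqref{shrink} give $\sigma_r(X^{k+1})\le\sigma_r(X^k)$. Both inequalities then persist forever, which is again impossible. So, after iteration $K+1$, $\sigma_r(X^k)$ never passes from $[v,\infty)$ to $[0,v)$. Since it is at least $v$ infinitely often, it is at least $v$ for all large $k$, that is, $r_k=r$. The claims about $\bar X$ follow from the continuity of $\sigma$.
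\end{proof}

\end{document}
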